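# Stability and Hypothesis Complexity without Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lugosi, Neu and Tao (2017) showed that a linear predictor that is stable in the norm of a smooth Banach space stays, with high probability, in a small class fixed in advance. We replace the norm and the linear structure by an inequality between the training errors on three samples, called *trimonotonicity*. Every regularized empirical risk minimizer satisfies it, whatever its loss and penalty. If a $\beta$-uniformly stable algorithm satisfies it up to $\varepsilon$, then its loss function concentrates in the supremum norm at the scale $\sqrt{n\beta(\beta+\varepsilon)}$. This is also the exact worst-case order of the Rademacher complexity of its likely outputs. Under label noise, the complexity is at most a constant times the sum of $\varepsilon$ and the expected generalization error, even without uniform stability. For arbitrary argument-stable algorithms, geometry cannot be avoided: a complexity of the order of the stability parameter is guaranteed if and only if the space is isomorphic to a Hilbert space.

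## 1. Introduction

Stability and uniform convergence are two standard explanations of why learning algorithms generalize. On the side of stability, Bousquet and Elisseeff (2002) analyzed regularized empirical risk minimization; Hardt et al. (2016) analyzed stochastic gradient descent; and Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026) obtained successively sharper tail bounds for all uniformly stable algorithms.

The two explanations can differ. Shalev-Shwartz et al. (2010) found problems that stable algorithms learn although uniform convergence fails. Nagarajan and Kolter (2019) found algorithms that generalize although uniform convergence fails on every class that contains their output with high probability.

Liu et al. (2017) connected the two. They proved that an *argument-stable* linear predictor in a 2-smooth Banach space concentrates around its mean. It therefore lies in a small *algorithmic hypothesis class*, whose Rademacher complexity in a Hilbert space has the order of the stability parameter. They asked which other properties of an algorithm produce such a class. Their argument does not reach ordinary uniform stability, which is stability in a supremum norm, where the required martingale inequalities are false.

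In this paper we show that minimization can take the place of geometry. We consider algorithms that minimize, up to $\varepsilon$, the empirical risk plus some penalty, and more generally *$\varepsilon$-trimonotone* algorithms. The hypothesis set, the loss and the penalty need no convexity, continuity or linear structure. We prove the following.

1. Under $\beta$-uniform stability, the learned loss function lies within $O(\sqrt{n\beta(\beta+\varepsilon)})$ of a deterministic function at all points simultaneously (Theorem 1). The resulting complexity bound is optimal for all $n$, $\beta$ and $\varepsilon\le n\beta$ (Theorem 2).
2. There is an algorithmic hypothesis class whose one-sided uniform deviation nearly equals the generalization error of the algorithm itself (Theorem 3). Under label noise, its Rademacher complexity is $O(\gamma+\varepsilon)$, where $\gamma$ is the expected generalization error (Theorem 4). So for regularized minimizers on noisy problems, algorithm-dependent uniform convergence always accounts for generalization.
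3. Without trimonotonicity, the rate of Liu et al. characterizes Hilbert spaces up to isomorphism, and a nontrivial rate exists exactly in spaces of nontrivial type (Theorem 6).

As a by-product, we remove the Bernstein condition from the excess risk bound of Klochkov and Zhivotovskiy (2021) for stable approximate minimizers (Theorem 5).

The closest positive results use additional structure. Sridharan et al. (2008) treated generalized linear losses with strongly convex penalties; Amir et al. (2022) treated gradient descent on generalized linear losses in Euclidean space; and Negrea et al. (2020) recovered uniform convergence after replacing the output by a surrogate. The link between empirical minimization and one-sided or localized deviations appears in Vapnik (1998), Bartlett and Mendelson (2006) and Chatterjee (2014). Our first lemma adapts to samples an idea of Baillon and Haddad (1977), that Lipschitz continuity and cyclic monotonicity together give cocoercivity.

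Section 2 defines trimonotonicity and proves concentration. Section 3 bounds the complexity of algorithmic hypothesis classes from above and below. Section 4 treats regularized minimization and argument stability, and Section 5 lists open problems.

## 2. Trimonotonicity and Concentration of the Loss

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a distribution $P$ on $\mathcal Z$. An algorithm maps each $S\in\mathcal Z^n$ to an element $h_S$ of an arbitrary set $H$. A randomized algorithm is covered by treating the law of its output as the hypothesis and averaging the loss.

We assume that the loss $\ell:H\times\mathcal Z\to\mathbb R$ is bounded, but its bound enters only where displayed. We also assume that all functions are measurable and that suprema can be computed over countable subsets. This is automatic for classes of outputs when $\mathcal Z$ is countable.

Write $Pf=\mathbb Ef(Z)$ and $P_Sf=\frac1n\sum_if(Z_i)$, and put
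$$\ell_h=\ell(h,\cdot),\qquad \ell_S=\ell_{h_S},\qquad \bar\ell=\mathbb E\,\ell_S .$$
The risk is $R(h)=P\ell_h$ and the empirical risk is $R_S(h)=P_S\ell_h$. The generalization error and its mean are
$$G(S)=R(h_S)-R_S(h_S),\qquad \gamma=\mathbb E\,G(S).$$
The standard concentration and symmetrization inequalities used below can be found in Boucheron et al. (2013).

**Definition 1 (Uniform Stability).** An algorithm is $\beta$-uniformly stable, for $\beta>0$, if $\|\ell_S-\ell_{S'}\|_\infty\le\beta$ for all $S,S'\in\mathcal Z^n$ that differ in one entry.

Exchanging a training example with an independent copy shows that $|\gamma|\le\beta$ for such an algorithm (Bousquet and Elisseeff, 2002).

**Definition 2 ($\varepsilon$-Minimizer).** An algorithm is an $\varepsilon$-minimizer if there is a function $N:H\to\mathbb R$ such that, for all $S\in\mathcal Z^n$ and $h\in H$,
$$R_S(h_S)+N(h_S)\le R_S(h)+N(h)+\varepsilon .$$

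The algorithm need not use $N$, so the definition includes implicit regularization. Most of our results need only the following weaker property.

**Definition 3 (Trimonotonicity).** An algorithm is $\varepsilon$-trimonotone if, for all $S,T,U\in\mathcal Z^n$,
$$R_S(h_S)+R_T(h_T)+R_U(h_U)\le R_S(h_T)+R_T(h_U)+R_U(h_S)+3\varepsilon. \tag{1}$$

In words, three users cannot reduce their average training error by more than $\varepsilon$ by passing their hypotheses around a circle. This is an approximate form of the 3-cyclic monotonicity of convex analysis.

Every $\varepsilon$-minimizer is $\varepsilon$-trimonotone, because the penalties cancel when three instances of Definition 2 are added. Every $\beta$-uniformly stable algorithm is $n\beta$-trimonotone. The range $0\le\varepsilon\le n\beta$ therefore covers all uniformly stable algorithms.

The next lemma shows that if two outputs disagree at any point, the disagreement is visible on their training samples.

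**Lemma 1.** *Consider a $\beta$-uniformly stable, $\varepsilon$-trimonotone algorithm. For $S,T\in\mathcal Z^n$, let $u=\ell_S-\ell_T$ and $J=P_Tu-P_Su$. Then, for all $z\in\mathcal Z$ and $k\in\{1,\dots,n\}$,*
$$u(z)-P_Su\le\frac nk(J+3\varepsilon)+2k\beta .$$

*Proof.* Write $S=(z_1,\dots,z_n)$, and let $I$ consist of $k$ indices with the smallest values of $u(z_i)$. Form $S'$ by replacing $z_i$ with $z$ for every $i\in I$. The signed measure
$$\nu=P_{S'}-P_S=\frac1n\sum_{i\in I}(\delta_z-\delta_{z_i})$$
satisfies $\nu u\ge\frac kn\big(u(z)-P_Su\big)$, by the choice of $I$.

Inequality (1) for the triple $(S,S',T)$ reads
$$P_S\ell_S+P_{S'}\ell_{S'}+P_T\ell_T\le P_S\ell_{S'}+P_{S'}\ell_T+P_T\ell_S+3\varepsilon .$$
Substituting $P_{S'}=P_S+\nu$ gives $\nu(\ell_{S'}-\ell_T)\le J+3\varepsilon$.

Stability gives $\|\ell_S-\ell_{S'}\|_\infty\le k\beta$, so $\nu(\ell_S-\ell_{S'})\le2k^2\beta/n$. Adding these two bounds yields $\nu u\le J+3\varepsilon+2k^2\beta/n$, and the claim follows. ∎

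**Theorem 1.** *Consider a $\beta$-uniformly stable, $\varepsilon$-trimonotone algorithm, and let $\Lambda=\sqrt{n\beta(\beta+\varepsilon)}$. For every distribution $P$,*
$$\mathbb E\|\ell_S-\bar\ell\|_\infty\le13\Lambda .$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{z\in\mathcal Z}\big|\ell(h_S,z)-\bar\ell(z)\big|\le\rho:=13\Lambda+\beta\sqrt{\tfrac n2\log\tfrac1\delta}\,.$$

*Proof.* Let $T$ be an independent copy of $S$, and define $u$ and $J$ as in Lemma 1. Exchanging $S$ and $T$ changes the sign of $u$ and leaves $J$ unchanged. Adding the lemma to its exchanged version gives
$$\sup u-\inf u\le\Big(\frac{2n}k-1\Big)J+\frac{6n\varepsilon}k+4k\beta .$$

We have $\mathbb EJ=2\gamma\le2\beta$. Take $k=\lceil\Lambda/\beta\rceil$. If $k\le n$, then
$$\mathbb E(\sup u-\inf u)\le\frac{6n(\beta+\varepsilon)}k+4k\beta-2\beta\le10\Lambda+2\beta\le12\Lambda .$$
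If $k>n$, then $\Lambda>n\beta$, and the same bound follows from $\|u\|_\infty\le n\beta$.

At a fixed point $z_0$, the Efron–Stein inequality gives
$$\mathbb Eu(z_0)^2=2\operatorname{Var}\ell_S(z_0)\le n\beta^2\le\Lambda^2.$$
Since $\|u\|_\infty\le|u(z_0)|+\sup u-\inf u$, Jensen's inequality yields $\mathbb E\|\ell_S-\bar\ell\|_\infty\le\mathbb E\|u\|_\infty\le13\Lambda$.

Finally, replacing one example changes $\|\ell_S-\bar\ell\|_\infty$ by at most $\beta$. The bounded differences inequality gives the tail bound. ∎

For $\varepsilon\le\beta$, the radius has order $\beta\sqrt{n\log(e/\delta)}$. This is the order that Lemma 1 of Liu et al. (2017) gives in a Hilbert space. Here it holds in the supremum norm, including at points outside the support of $P$ and at points chosen after training.

## 3. Algorithmic Rademacher Complexity and Uniform Convergence

**Definition 4 (Algorithmic Hypothesis Class).** A set $B\subseteq H$ is an algorithmic hypothesis class of confidence $p$ if $\mathbb P(h_S\in B)\ge p$. It may depend on the algorithm, on $P$ and on $n$, but not on $S$.

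For a class $\mathcal F$ of functions, let
$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(Z_i),$$
where the $\sigma_i$ are independent uniform signs. We write $\ell\circ B=\{\ell_h:h\in B\}$.

**Corollary 1.** *In the setting of Theorem 1, the class $B=\{h:\|\ell_h-\bar\ell\|_\infty\le\rho\}$ has confidence $1-\delta$, and $\mathfrak R(\ell\circ B)\le\rho$. If the loss takes values in $[0,M]$, then with probability at least $1-\delta$,*
$$\sup_{h\in B}|R(h)-R_S(h)|\le2\rho+M\sqrt{\frac{\log(2/\delta)}{2n}} .$$

*Proof.* Subtracting $\bar\ell$ does not change the Rademacher complexity, and it leaves functions bounded by $\rho$. Also, $|(P-P_S)\ell_h|\le2\rho+|(P-P_S)\bar\ell|$ for $h\in B$. Apply Hoeffding's inequality to the last term. ∎

For exact minimizers, this has the order of the bound of Bousquet and Elisseeff (2002). Up to constants, their bound therefore holds uniformly over a deterministic class. We next show that no class does better in general, and that two samples cannot replace the three in (1).

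**Theorem 2.** *Let $n\ge1$, $\beta>0$ and $p\in(0,1]$.*

*(a) For every $0\le\varepsilon\le n\beta$, there are a learning problem and a $\beta$-uniformly stable $\varepsilon$-minimizer such that every algorithmic hypothesis class $B$ of confidence $p$ satisfies*
$$\mathfrak R(\ell\circ B)\ge\tfrac1{42}\sqrt{n\beta(\beta+\varepsilon)} .$$

*(b) There are a learning problem and a $\beta$-uniformly stable algorithm with*
$$R_S(h_S)+R_T(h_T)=R_S(h_T)+R_T(h_S)\quad\text{for all }S,T,$$
*such that every class $B$ of confidence $p$ satisfies $\mathfrak R(\ell\circ B)\ge n\beta/6$.*

The constructions share a probability space. Let $\mathcal Z=\{1,\dots,d\}\times\{0,1\}^d$. An example $z=(j,a)$ consists of an *index* $j$ and a *mask* $a$. Under $P$, the index is uniform and the entries of the mask are Bernoulli($q$), all independently.

Let $S=((j_i,a_i))_{i\le n}$ and $T=((j'_t,a'_t))_{t\le n}$ be samples, and let $\sigma\in\{-1,1\}^n$. We say that $T$ *matches* $(S,\sigma)$ if

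- the $2n$ indices of $S$ and $T$ are distinct;
- every mask of $T$ vanishes at these $2n$ indices;
- $a_i(j'_t)=\mathbf 1\{\sigma_i=1\}$ for all $i$ and $t$.

**Lemma 2.** *Given $n$, $p$ and $0<s\le M$, there are $d$ and $q$ with the following property. Let $f_T:\mathcal Z\to[-M,M]$, for $T\in\mathcal Z^n$, be functions such that $f_T(z_i)=s\mathbf 1\{\sigma_i=1\}$ for all $i$ whenever $T$ matches $((z_i)_{i\le n},\sigma)$. Then every $\mathcal T\subseteq\mathcal Z^n$ with $P^n(\mathcal T)\ge p$ satisfies $\mathfrak R(\{f_T:T\in\mathcal T\})\ge s/3$.*

*Proof.* Put $q=p/(4n^2)$ and fix $\sigma$. Draw independent samples $S,T_1,\dots,T_m$. Call $T_l$ *good* if it belongs to $\mathcal T$ and its masks vanish at the indices of $T_l$ and of $S$. Given the indices of $S$, these events are independent, and each has probability at least $p-2n^2q=p/2$.

Now condition on everything except the masks of $S$. If all $(m+1)n$ indices are distinct, the good samples match $(S,\sigma)$ independently, each with probability at least $q^{n^2}$. The probability that no member of $\mathcal T$ matches is therefore at most
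$$\theta=\frac{(m+1)^2n^2}d+\Big(1-\frac p2q^{n^2}\Big)^m .$$

Averaging over $\sigma$ shows that the complexity is at least $(1-\theta)s/2-\theta M$. Choosing first $m$ and then $d$ large makes this at least $s/3$. ∎

*Proof of Theorem 2.* In each construction we apply Lemma 2 with $f_T=\ell_T$, $\mathcal T=\{T:h_T\in B\}$ and $M=n\beta$.

*Part (a) for $\varepsilon\le2\beta$.* We modify an example of Shalev-Shwartz et al. (2010). Let $H$ be the Euclidean unit ball of $\mathbb R^d$, let $c=n\beta/8$, and set
$$\ell(h,(j,a))=c\big(\|a\odot h\|_2-h(j)\big),\qquad N(h)=\tfrac c2\|h\|_2^2,$$
where $\odot$ is the coordinatewise product. Let $h_S$ minimize $R_S+N$.

The loss is convex and $2c$-Lipschitz. For neighboring samples, adding the two strong convexity inequalities gives $c\|h_S-h_{S'}\|_2^2\le\frac{4c}n\|h_S-h_{S'}\|_2$. The uniform stability is thus at most $8c/n=\beta$.

If $T$ matches $(S,\sigma)$, then $h_T=\frac1n\sum_te_{j'_t}$. Indeed, this vector minimizes the sum of the linear and quadratic terms, and the nonnegative mask terms vanish at it. So Lemma 2 applies with $s=c/\sqrt n$. It gives the lower bound $\beta\sqrt n/24\ge\Lambda/42$.

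*Part (a) for $\varepsilon>2\beta$.* Say that $(j,a)$ *beats* $(j',a')$ if $a(j')=1$ and $a'(j)=0$. No example beats itself, and no two beat each other. Let $k=\lfloor\sqrt{n\varepsilon/(2\beta)}\rfloor$, so that $1\le k\le n$. Take $H=\mathcal Z^n$ and $h_S=S$, and for $T=(z'_t)_{t\le n}$ set
$$\ell(T,z)=\beta\big(k-\#\{t:z\text{ does not beat }z'_t\}\big)_+ .$$
This algorithm is $\beta$-uniformly stable.

Suppose that $v$ entries of $S$ have positive loss under $h_S$. In at least half of the $v^2$ ordered pairs of these entries, the first does not beat the second. Each entry comes first in fewer than $k$ such pairs, so $v\le2k$. Hence $R_S(h_S)\le2k^2\beta/n\le\varepsilon$. Since the loss is nonnegative, the algorithm is an $\varepsilon$-minimizer with $N=0$.

Lemma 2 applies with $s=k\beta\ge\sqrt{n\beta\varepsilon/8}\ge\Lambda/\sqrt{12}$, which suffices.

*Part (b).* Again take $h_S=S$, now with
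$$\ell(T,(j,a))=\frac\beta2\sum_{t=1}^n\big(a(j'_t)-a'_t(j)\big).$$
The algorithm is $\beta$-uniformly stable. Antisymmetry gives $R_S(h_T)=-R_T(h_S)$, so both sides of the required identity vanish. Lemma 2 applies with $s=n\beta/2$. ∎

For exact minimizers, then, uniform stability forces a vanishing complexity precisely when $\beta=o(n^{-1/2})$. For general algorithms, even $\beta=1/n$ is not enough.

An upper bound on the generalization error uses only the one-sided deviation $R(h)-R_S(h)$. For this deviation the factor $\sqrt n$ disappears.

**Theorem 3.** *Consider an $\varepsilon$-trimonotone algorithm, let $\delta\in(0,1)$, and put $r=(2\gamma+3\varepsilon)/\delta$. There is an algorithmic hypothesis class $B_r$ of confidence $1-\delta$ such that, for every $S\in\mathcal Z^n$,*
$$\sup_{h\in B_r}\big(R(h)-R_S(h)\big)\le R(h_S)-R_S(h_S)+r .$$
*If the algorithm is also $\beta$-uniformly stable, the same holds with $r=C\beta\log(e/\delta)+3\varepsilon$, where $C$ is a universal constant.*

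Only the second choice of $r$ uses the following result. Bousquet et al. (2020, Theorem 4) proved it with an additional factor $\log n$, which Nguyen-Cung and Nguyen (2026) removed.

**Proposition 1.** *Let $g_1,\dots,g_n$ be bounded functions of independent variables $Z_1,\dots,Z_n$, with $\mathbb E[g_i\mid Z_i]=0$ and $\mathbb E[g_i\mid(Z_j)_{j\ne i}]=0$. Suppose that changing any one $Z_j$ with $j\ne i$ changes $g_i$ by at most $b$. Then $\|\sum_ig_i\|_{L^p}\le C_0pnb$ for all $p\ge2$, where $C_0$ is universal.*

*Proof of Theorem 3.* Following Klochkov and Zhivotovskiy (2021), subtract from the generalization error its sampling term:
$$\Xi(T)=(P-P_T)(\ell_T-\bar\ell).$$
Define
$$V(T)=\Xi(T)+\gamma+3\varepsilon,\qquad B_r=\{h_T:V(T)\le r\}.$$

Fix $S$ and $T$, and average (1) over $U\sim P^n$. Since $\mathbb ER_U(h_U)=P\bar\ell-\gamma$, we obtain
$$P_S\ell_S+P_T\ell_T+P\bar\ell-\gamma\le P_S\ell_T+P_T\bar\ell+P\ell_S+3\varepsilon .$$
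Adding $P\ell_T$ to both sides and rearranging gives
$$R(h_T)-R_S(h_T)\le G(S)+V(T). \tag{2}$$
This proves the uniform bound. It remains to show that $\mathbb P(V(S)>r)\le\delta$.

Taking $S=T$ in (2) shows that $V\ge0$. Also $\mathbb EV=2\gamma+3\varepsilon$, so Markov's inequality handles the first choice of $r$.

For the second choice, let
$$v_i=\mathbb E[\ell_S\mid(Z_j)_{j\ne i}]-\bar\ell,\qquad g_i=Pv_i-v_i(Z_i).$$
The random function $v_i$ has mean zero and is independent of $Z_i$. Hence the $g_i$ satisfy Proposition 1 with $b=2\beta$. Since $\|\ell_S-\bar\ell-v_i\|_\infty\le\beta$, we also have $|\Xi(S)-\frac1n\sum_ig_i|\le2\beta$. Therefore
$$\|\Xi(S)\|_{L^p}\le(2C_0p+2)\beta.$$
Take $p=2\log(e/\delta)$. By Markov's inequality, $\Xi(S)$ exceeds $e(2C_0p+2)\beta$ with probability at most $e^{-p}\le\delta$. As $\gamma\le\beta$, the claim follows. ∎

Label noise turns this one-sided bound into a bound on the Rademacher complexity. Suppose now that $z=(x,y)$ and that $H$ consists of bounded real functions of $x$. Write $P_X$ for the law of $X$.

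**Definition 5 (Noisy Problem).** Let $\kappa>0$ and $0<\eta\le1/2$. An example $z=(x,y)$ has *sign* $s\in\{-1,1\}$ if, for all $h,h'\in H$,
$$s\,h(x)\ge s\,h'(x)\quad\Longrightarrow\quad\ell(h',z)-\ell(h,z)\ge\kappa|h(x)-h'(x)| .$$
The problem is $(\kappa,\eta)$-noisy if, almost surely, each sign has conditional probability at least $\eta$ given $X$.

Binary classification with $\eta\le\mathbb P(Y=1\mid X)\le1-\eta$ is noisy for the usual losses. One may take $\kappa=1/2$ for the zero-one loss with predictions in $\{-1,1\}$, $\kappa=1$ for the hinge loss with predictions in $[-1,1]$, and $\kappa=1/(1+e^b)$ for the logistic loss with predictions in $[-b,b]$.

**Theorem 4.** *On a $(\kappa,\eta)$-noisy problem, the class $B_r$ of Theorem 3 satisfies*
$$\mathfrak R(B_r)\le\frac{16(\gamma+r)}{\kappa\eta^2}.$$
*In particular, every exact minimizer has a class of confidence $1-\delta$ and complexity at most $48\gamma/(\kappa\eta^2\delta)$. Every $\beta$-uniformly stable, $\varepsilon$-trimonotone algorithm has a class of confidence $1-\delta$ and complexity at most*
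$$\frac{C'}{\kappa\eta^2}\Big(\beta\log\frac e\delta+\varepsilon\Big),$$
*where $C'$ is universal.*

The proof needs a contraction principle for processes that are not symmetric. Let $\mu$ be a finite measure and $\Pi$ a Poisson process with intensity $\mu$. For a finite family $f=(f_h)$ of bounded functions, put
$$\Phi_\mu(f)=\mathbb E\max_h(\Pi f_h-\mu f_h).$$
Superposition of independent Poisson processes and Jensen's inequality give
$$\Phi_\mu\le\Phi_{\mu+\mu'}\le\Phi_\mu+\Phi_{\mu'}. \tag{3}$$
The next lemma adapts the two-point proof of the usual contraction principle (Ledoux and Talagrand, 1991).

**Lemma 3.** *If $f_h-f_{h'}\le(g_h-g_{h'})_+$ holds $\mu$-almost everywhere for all $h,h'$, then $\Phi_\mu(f)\le\Phi_\mu(g)$.*

*Proof.* Fix a point $z$ at which the assumption holds, real numbers $A_h$, and a Bernoulli($q$) variable $\xi$. Then
$$\mathbb E\max_h\big[A_h+(\xi-q)f_h(z)\big]=\max_{h,h'}\big[qA_h+(1-q)A_{h'}+q(1-q)(f_h(z)-f_{h'}(z))\big].$$
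If $g_h(z)\ge g_{h'}(z)$, replacing $f$ by $g$ does not decrease the term of the pair $(h,h')$. Otherwise that term is at most $\max(A_h,A_{h'})$, which is the term of a diagonal pair. So replacing $f$ by $g$ does not decrease the expectation.

Let $|\mu|>0$ be the total mass. Draw $Z_1,\dots,Z_m$ from $\mu/|\mu|$ and Bernoulli variables $\xi_1,\dots,\xi_m$ with $q=|\mu|/m$, all independently. Replacing one coordinate at a time gives
$$\mathbb E\max_h\sum_{i\le m}(\xi_i-q)f_h(Z_i)\le\mathbb E\max_h\sum_{i\le m}(\xi_i-q)g_h(Z_i).$$

As $m\to\infty$, the law of $\sum_i\xi_i\delta_{Z_i}$ converges to that of $\Pi$ in total variation. Also $q\sum_if_h(Z_i)\to\mu f_h$ in $L^2$, and likewise for $g$. The maxima have bounded second moments, so their expectations converge. ∎

**Lemma 4.** *On a $(\kappa,\eta)$-noisy problem, every nonempty $B\subseteq H$ satisfies*
$$\mathfrak R(B)\le\frac{16}{\kappa\eta^2}\,\Delta,\qquad\text{where }\ \Delta=\mathbb E\sup_{h\in B}\big(R(h)-R_S(h)\big).$$

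*Proof.* By monotone convergence we may assume that $B$ is finite.

First, we bound the range of the risk on $B$. Let $h,h'\in B$ and $w=\ell_h-\ell_{h'}$, and suppose that $Pw\ge0$. At every $x$, one of the two signs forces $w\le0$. So $P(w\le0)\ge\eta$, and
$$P|w-Pw|=2P(Pw-w)_+\ge2\eta Pw.$$
Symmetrization, Jensen's inequality and $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/2}$ give
$$\Delta\ge\tfrac12\mathbb E|(P-P_S)w|\ge\frac1{4n}\,\mathbb E\Big|\sum_i\sigma_i\Big|\cdot P|w-Pw|\ge\frac{\eta Pw}{2\sqrt{2n}} .$$
Hence $|R(h)-R(h')|\le3\sqrt n\,\Delta/\eta$ on $B$.

Second, we pass to a sample whose size $\tau$ is Poisson with mean $n$. The sequence $a_m=\mathbb E\max_h\sum_{i\le m}(R(h)-\ell_h(Z_i))$ is nondecreasing and subadditive. Thus $a_m\le(1+m/n)a_n$, where $a_n=n\Delta$. Using $\mathbb E(n-\tau)=0$, $\mathbb E|n-\tau|\le\sqrt n$ and the first step, we get
$$\Phi_{nP}\big((-\ell_h)\big)\le\mathbb Ea_\tau+\mathbb E\max_h\,(n-\tau)R(h)\le2n\Delta+\frac{3n\Delta}\eta\le\frac{4n\Delta}\eta .$$

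Third, fix $s\in\{-1,1\}$ and define
$$dP_s=\frac{\eta\,\mathbf 1\{z\text{ has sign }s\}}{\mathbb P(Z\text{ has sign }s\mid X=x)}\,dP .$$
Then $P_s\le P$, and the $x$-marginal of $P_s$ is $\eta P_X$. Lemma 3 applies to $\mu=nP_s$, $f_h=\kappa sh$ and $g_h=-\ell_h$. Together with (3), it gives
$$\kappa\,\Phi_{\eta nP_X}\big((sh)\big)\le\Phi_{nP_s}\big((-\ell_h)\big)\le\Phi_{nP}\big((-\ell_h)\big)\le\frac{4n\Delta}\eta .$$
Since $\lceil1/(2\eta)\rceil\le1/\eta$, another use of (3) yields $\Phi_{nP_X/2}\big((sh)\big)\le4n\Delta/(\kappa\eta^2)$.

Finally, the sequence $b_m=\mathbb E\max_h\sum_{i\le m}\sigma_ih(X_i)$ is nonnegative and nondecreasing, and $\mathbb P(\tau\ge n)\ge1/2$. The points $X_i$ with $i\le\tau$ and a given value of $\sigma_i$ form a Poisson process of intensity $nP_X/2$. Therefore
$$n\mathfrak R(B)=b_n\le2\mathbb Eb_\tau\le2\sum_{s=\pm1}\Phi_{nP_X/2}\big((sh)\big)\le\frac{16n\Delta}{\kappa\eta^2}. \qquad∎$$

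*Proof of Theorem 4.* Taking expectations in Theorem 3 gives $\Delta\le\gamma+r$ for the class $B_r$. Apply Lemma 4 and substitute the two choices of $r$. For $\varepsilon=0$, note that $\gamma=\mathbb EV/2\ge0$. ∎

For fixed $\kappa$, $\eta$ and $\delta$, and for $\varepsilon\le\beta$, Theorem 4 gives the Hilbert-space rate of Liu et al. (2017) for an arbitrary class of predictors. The noise assumption cannot be dropped. In Theorem 2(a), regard the loss itself as the prediction. Every example then has sign $-1$ with $\kappa=1$, and an exact minimizer has complexity of order $\beta\sqrt n$.

## 4. Applications

We first apply these results to regularized minimization. We then determine what argument stability implies when trimonotonicity is absent.

### 4.1. Regularized Empirical Risk Minimization

Theorem 3 and, on noisy problems, Theorem 4 apply to every regularized minimizer. Examples are $\ell_1$-penalized predictors and global minimizers of neural networks with weight decay, under our boundedness conventions. Neither needs to be uniformly stable.

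If the loss is $L$-Lipschitz in the prediction, symmetrization and contraction bound the expected uniform deviation over $B_r$, in either direction, by $2L\mathfrak R(B_r)$. For an exact minimizer on a noisy problem, this is at most $96L\gamma/(\kappa\eta^2\delta)$. With $L,\kappa,\eta,\delta$ fixed, the failure exhibited by Nagarajan and Kolter (2019) therefore cannot occur for the loss being minimized.

The variable $V$ also controls the excess risk.

**Theorem 5.** *Consider a $\beta$-uniformly stable $\varepsilon$-minimizer with penalty $N$, and let $F=R+N$. With probability at least $1-\delta$,*
$$F(h_S)-\inf_{h\in H}F(h)\le C\beta\log(e/\delta)+3\varepsilon .$$

*Proof.* Let $F_S=R_S+N$, and let $U$ be an independent sample. The variable $N(h_U)$ is bounded, by Definition 2 and the boundedness of the loss. Comparing $h_S$ with $h_U$ and averaging over $U$ gives
$$F(h_S)=G(S)+F_S(h_S)\le G(S)+\mathbb E_UF_S(h_U)+\varepsilon=\Xi(S)+\mathbb EF(h_U)+\varepsilon .$$
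Moreover, $\mathbb EF(h_U)=\gamma+\mathbb EF_U(h_U)\le\gamma+\inf F+\varepsilon$. So $F(h_S)-\inf F\le V(S)$, whose tail was bounded in the proof of Theorem 3. ∎

With $N=0$, this bounds the ordinary excess risk. Klochkov and Zhivotovskiy (2021) obtained such a bound under a Bernstein condition, with an additional term involving the Bernstein constant and the range of the loss. Comparing with an independent run of the algorithm removes both the condition and that term.

### 4.2. Argument Stability in Banach Spaces

Let the hypotheses lie in a nonzero separable real Banach space $(\mathfrak B,\|\cdot\|)$. The features lie in the unit ball of its dual, the labels are real, and $h(x)=\langle h,x\rangle$. Following Liu et al. (2017), an algorithm is *$\alpha$-uniformly argument stable* if $\|h_S-h_{S'}\|\le\alpha$ for neighboring samples. Define
$$K_n(\mathfrak B)=\sup\ \inf\big\{\mathfrak R(B):\mathbb P(h_S\in B)\ge\tfrac12\big\},$$
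where the supremum is over all distributions and all 1-uniformly argument stable algorithms. By scaling, the worst case at stability $\alpha$ is $\alpha K_n(\mathfrak B)$.

Let $D(\mathfrak B)\in[1,\infty]$ be the infimum of those $D$ for which some inner-product norm satisfies $|u|\le\|u\|\le D|u|$ on $\mathfrak B$.

**Theorem 6.** *(a) For every $\mathfrak B$,*
$$\frac{D(\mathfrak B)}{1500}\le\liminf_{n\to\infty}K_n(\mathfrak B)\le\sup_nK_n(\mathfrak B)\le D(\mathfrak B).$$
*In particular, $K_n(\mathfrak B)$ is bounded if and only if $\mathfrak B$ is isomorphic to a Hilbert space.*

*(b) If $\mathfrak B$ has Rademacher type $p\in(1,2]$, then $K_n(\mathfrak B)=O(n^{1/p})$. If it has no such type, then $n/12\le K_n(\mathfrak B)\le n$ for all $n$.*

Part (a) is in the spirit of the characterization of Hilbert spaces by Kwapień (1972). We use the following known facts, where $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

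**Proposition 2** (see Lee et al., 2008). *Let $A$ be a finite real matrix. The minimum of $\max_{a,b}|\varphi_a||\psi_b|$ over Euclidean factorizations $A_{ab}=\langle\varphi_a,\psi_b\rangle$ equals the maximum of $\|(\sqrt{p_aq_b}A_{ab})_{a,b}\|_{\rm tr}$ over probability vectors $p$ and $q$.*

**Proposition 3.** *(i)* (Ivanisvili et al., 2020) *If $\mathfrak B$ has type $p\in(1,2]$, there is a constant $C_{\mathfrak B}$ such that, for every $n$ and every $f:\{-1,1\}^n\to\mathfrak B$,*
$$\mathbb E\|f(\sigma)-f(-\sigma)\|^p\le C_{\mathfrak B}^p\sum_i\mathbb E\|f(\sigma)-f(\sigma^i)\|^p,$$
*where $\sigma^i$ is $\sigma$ with its $i$-th sign reversed.*

*(ii)* (Pisier, 1973) *If $\mathfrak B$ has no such type, then for every $d$ it contains unit vectors $u_1,\dots,u_d$ with $\|\sum_jc_ju_j\|\ge\frac12\sum_j|c_j|$ for all real $c_j$.*

*Proof of Theorem 6.* The upper bound in (a) is the argument of Liu et al. (2017) in the norm $|\cdot|$. The Efron–Stein inequality gives $\mathbb E|h_S-\mathbb Eh_S|^2\le n/2$. So the $|\cdot|$-ball of radius $\sqrt n$ around $\mathbb Eh_S$ has confidence $1/2$. The features have norm at most $D$ in the dual of $|\cdot|$, so this ball has complexity at most $D$.

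For the lower bound, take $u_1,\dots,u_m$ and $x_1,\dots,x_m$ in the unit balls of $\mathfrak B$ and of its dual. Take strictly positive probability vectors $p$ and $q$, and let $M_{ab}=\sqrt{p_aq_b}\langle u_a,x_b\rangle$. We claim that
$$\liminf_nK_n(\mathfrak B)\ge\|M\|_{\rm tr}/1500. \tag{4}$$

We may assume that $M\ne0$. Let $X_i=x_{b_i}$ with $b_i\sim q$. Independently, let $Y_i$ take each of the values $a$ and $-a$ with probability $p_a/2$. The algorithm
$$h_S=\tfrac12\sum_i\operatorname{sign}(Y_i)\,u_{|Y_i|}$$
is 1-uniformly argument stable. Define random vectors in $\mathbb R^m$ by
$$\zeta_n(a)=\frac{\sum_i\operatorname{sign}(Y_i)\mathbf 1\{|Y_i|=a\}}{\sqrt{np_a}},\qquad W_n(b)=\frac{\sum_i\sigma_i\mathbf 1\{b_i=b\}}{\sqrt{nq_b}} .$$
Both are symmetric and have identity covariance.

Let $B$ have confidence $1/2$, and put $\Gamma=\{g:\frac12\sum_a\sqrt{np_a}\,g(a)u_a\in B\}$. Then $\mathbb P(\zeta_n\in\Gamma)\ge1/2$. By the symmetry of $W_n$,
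$$\mathfrak R(B)\ge\tfrac12\mathbb E\sup_{g\in\Gamma}g^\top MW_n=\tfrac14\mathbb E\sup_{g,g'\in\Gamma}(g-g')^\top MW_n. \tag{5}$$

Choose an orthogonal matrix $O$ such that $MO$ is positive semidefinite. Its trace is then $\|M\|_{\rm tr}$. Let $\zeta_n'$ be an independent copy of $\zeta_n$, and let $\xi$ be a standard Gaussian vector. The central limit theorem holds in the quadratic Wasserstein distance. We can therefore couple $(\zeta_n,\zeta'_n)$, $W_n$ and $\xi$, in a way that does not depend on $B$, so that
$$\zeta_n-\zeta'_n-\sqrt2\,\xi\to0\quad\text{and}\quad W_n-O\xi\to0\quad\text{in }L^2 .$$

The event $E=\{\zeta_n,\zeta'_n\in\Gamma\}$ has probability at least $1/4$, and the last supremum in (5) is nonnegative. Hence, uniformly in $B$,
$$\mathfrak R(B)\ge\frac{\sqrt2}4\,\|M\|_{\rm tr}\,\mathbb E[Q\mathbf 1_E]-o(1),\qquad\text{where }Q=\frac{\xi^\top MO\xi}{\|M\|_{\rm tr}} .$$
The variable $Q$ is a convex combination of squares of independent standard Gaussians, so $\mathbb Ee^{-\lambda Q}\le(1+2\lambda)^{-1/2}$. Taking $\lambda=1/(2t)$ gives $\mathbb P(Q\le t)\le\sqrt{et}$. Thus
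$$\mathbb E[Q\mathbf 1_E]\ge\int_0^\infty\big(\tfrac14-\sqrt{et}\big)_+\,dt=\frac1{192e},$$
which proves (4).

Now suppose that $D=1500\liminf_nK_n(\mathfrak B)$ is finite. By continuity, (4) holds for all probability vectors. By Proposition 2, every finite matrix $(\langle u_a,x_b\rangle)$ then factors with $|\varphi_a|\le1$ and $|\psi_b|\le D$. Tychonoff's theorem, applied to the Gram matrices, gives vectors in one Hilbert space, indexed by the two entire unit balls, such that
$$|\varphi(u)|\le1,\qquad|\psi(x)|\le D,\qquad\langle\varphi(u),\psi(x)\rangle=\langle u,x\rangle .$$
Project each $\varphi(u)$ onto the closed span of the $\psi(x)$. It is then determined by these inner products, so $\varphi$ extends to a linear map on $\mathfrak B$. This map satisfies $|\varphi(u)|\le\|u\|\le D|\varphi(u)|$. Hence $D(\mathfrak B)\le D$, which proves (a).

For (b), suppose first that $\mathfrak B$ has type $p$. Given independent samples $S$ and $T$, let $f(\sigma)$ be the output on the sample whose $i$-th entry comes from $S$ if $\sigma_i=1$ and from $T$ otherwise. The pair $(f(\sigma),f(-\sigma))$ has the law of $(h_S,h_T)$. So Proposition 3(i) gives $\mathbb E\|h_S-h_T\|\le C_{\mathfrak B}n^{1/p}$. By Markov's inequality, some ball of radius $2C_{\mathfrak B}n^{1/p}$ has confidence $1/2$, and its complexity is at most its radius.

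If $\mathfrak B$ has no such type, take $d$ from Lemma 2, with confidence $1/2$ and $s=M=n/4$, and take the vectors of Proposition 3(ii). By the Hahn–Banach theorem, each mask $a$ has a functional $x_a$ of norm at most one with $\langle u_j,x_a\rangle=a(j)/2$ for all $j$. Represent the example $(j,a)$ by the feature $x_a$ and the label $j$, and let $h_S=\frac12\sum_iu_{j_i}$. Lemma 2, applied to $f_T(j,a)=\langle h_T,x_a\rangle$, gives $K_n(\mathfrak B)\ge n/12$. The bound $K_n(\mathfrak B)\le n$ holds because any two outputs are within distance $n$. ∎

## 5. Conclusion

A small algorithmic hypothesis class can come from the geometry of the space or from the fact that the algorithm minimizes something. Geometry gives a complexity of the order of the stability parameter only in spaces isomorphic to a Hilbert space. Minimization works for every hypothesis set. Together with uniform stability, it gives the optimal order $\sqrt{n\beta(\beta+\varepsilon)}$. Under label noise it gives the order $\gamma+\varepsilon$ without uniform stability, so trimonotonicity is a property of the kind that Liu et al. (2017) asked for.

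Three questions remain open. We have not determined the best dependence on $\eta$ and $\delta$ in Theorem 4. Theorem 6 does not give the exact growth of $K_n(\mathfrak B)$ in non-Hilbertian spaces of nontrivial type. Finally, we do not know when early-stopped gradient methods are trimonotone with an $\varepsilon$ much smaller than their optimization error.
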